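\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\bb}{\mathbf b}
\newcommand{\rr}{\mathbf r}
\newcommand{\s}{\mathbf s}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\wrm}{\mathbf w_{RM}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}

\title{\bf Sharp Rates of Convergence to the Robust Max-margin Classifier under Arbitrary Adversarial Perturbation}
\author{Claude}
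\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear classifier is trained by gradient descent against perturbations in an $\ell_p$ ball, its direction is known to converge to that of the robust max-margin (RM) classifier. We determine how slow this convergence can be when the adversary is arbitrary. For any compact perturbation sets, every robustly separable dataset, any initialization and, for losses such as the logistic loss, any constant step size, the directional error $\theta_t$ satisfies $\theta_t=o(1/\sqrt{\log t})$ and $\sum_t\theta_t^2/t<\infty$. This test is exact: for every nonincreasing sequence with $\sum_t\delta_t^2/t<\infty$ there is an attack norm on $\R^3$ for which $\theta_t/\delta_t\to\infty$ on a fixed two-point dataset. In particular, the rate $\log\log t/\log t$ known for $\ell_\infty$ attacks fails for general norms. For $\ell_p$ balls with $1<p<\infty$ we identify the datasets on which the error is $O(1/\log t)$, and show that it has order exactly $\log\log t/\log t$ on all others. For Euclidean balls of positive radii we expand the iterates up to $o(1)$ on every dataset, and no term of the expansion depends on the initialization.
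\end{abstract}

\section{Introduction}
Small, deliberately chosen changes to an input can alter the prediction of an otherwise accurate model~\cite{szegedy}. The standard defense is adversarial training~\cite{madry}, in which the loss of each example is replaced by its worst value over a set of allowed perturbations. Many classifiers may fit the perturbed data. To understand the method one has to know which of them the training algorithm selects, and how quickly.

We study these questions for binary linear classification by gradient descent (GD). On clean separable data, GD converges in direction to the max-margin classifier~\cite{soudry,jt}, and for the logistic loss this persists at large step sizes~\cite{wu}. Under perturbation the limit is the robust max-margin (RM) classifier. Write $\theta_t$ for the distance between the direction of the $t$-th iterate and that of the RM classifier. Our starting point is the theorem of Salehi and Hassibi~\cite{sh}. It treats Euclidean balls whose radii vary with the data point, and states that $\theta_t\to0$ for almost every dataset when the step size is small. The rate derived there is $O(1/\log t)$.

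Earlier, Charles et al.~\cite{charles} gave margin guarantees for adversarial training, and Li et al.~\cite{li} proved $\theta_t=O(1/\sqrt{\log t})$ for the exponential loss, $\ell_p$ balls of a common radius and small steps. Other algorithms are analyzed in~\cite{tsilivis,wang}. The strongest result we know for GD is due to Feng and Paudice~\cite{fp}. For the logistic loss, $\ell_\infty$ balls of a common radius and any constant step size, they prove $\theta_t=O(\log\log t/\log t)$ and give a dataset that attains this rate. They also remark that most of their results extend to other $\ell_p$ balls.

In this paper each data point has its own, arbitrary, compact perturbation set, and no dataset with an RM classifier is excluded. We prove that
\[
\theta_t=o\big(1/\sqrt{\log t}\big)\qquad\text{and}\qquad \sum_t\theta_t^2/t<\infty
\]
(Theorem~\ref{thm:main}), and that every monotone rate allowed by this summability condition is exceeded for some attack norm (Theorem~\ref{thm:lower}). This characterizes the worst-case rates. We then specialize. For $\ell_p$ balls with $1<p<\infty$, Theorem~\ref{thm:lp} decides for each dataset whether the factor $\log\log t$ is present. The worst-case upper bound in that theorem is anticipated by the remark in~\cite{fp}, and our contribution there is the dichotomy. For the Euclidean setting of~\cite{sh}, Theorem~\ref{thm:l2} describes the iterates themselves up to a vanishing error.

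Several of our tools are borrowed. Splitting an iterate along and across the limiting direction, and comparing it with a reference point, follows~\cite{jt,wu,fp}. Using an earlier iterate as the reference point is familiar from last-iterate analyses of subgradient methods~\cite{sz}. The nested max-margin problems of Definition~\ref{def:hier} come from~\cite{soudry}. Siegel and Wojtowytsch~\cite{sw} proved an integrability criterion of the same flavor as ours for a different quantity, the objective gap of a convex gradient flow that has a minimizer.

Section~\ref{sec:prelim} fixes notation and recalls two classical facts, and Section~\ref{sec:setup} describes the training problem. The results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:pflem}--\ref{sec:pfl2}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\nm{\cdot}$ for the Euclidean norm, $\nm{\cdot}_p$ for the $\ell_p$ norm and $\mathcal B_p$ for the unit $\ell_p$ ball of $\R^d$. Also, $u_+=\max(u,0)$, $\sigma_{\max}$ is the largest singular value, and $\log^{(k)}$ is the $k$-fold iterated logarithm. All statements are asymptotic in $t$. The letter $C$ denotes a positive constant that may change from line to line. Such constants, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the problem and on the run of GD, but not on time.

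\subsection{Background: linear inequalities and definable functions}
The following facts are used only for Theorems~\ref{thm:lp} and~\ref{thm:l2}.

\emph{Hoffman's bound}~\cite{hoffman}. For every matrix $\mathbf A$ there is a constant $H$ such that, whenever the system $\mathbf A\uu\ge\mathbf c$ is solvable, it has a solution with $\nm{\uu}\le H\max_j(c_j)_+$.

\emph{Eventual monotonicity.} Call a function \emph{definable} if its graph is described by a first-order formula over $\R$ built from real constants, $+$, $\times$, $<$ and $\exp$. Every definable function $(s_0,\infty)\to\R$ is monotone on some half-line $(s_1,\infty)$. This is Wilkie's theorem~\cite{wilkie} combined with the monotonicity theorem for o-minimal structures~\cite[Ch.~3]{vdd}.

\section{Binary classification with arbitrary perturbation sets}\label{sec:setup}
The data are $(\x_i,y_i)\in\R^d\times\{\pm1\}$ for $1\le i\le n$, and $\mathbf X$ is the matrix with rows $\x_i^T$. The adversary may add to $\x_i$ any vector of a nonempty compact set $\mathcal S_i\subset\R^d$. These sets need not be convex, symmetric or related to one another. The model of~\cite{sh} is $\mathcal S_i=\epsilon_i\mathcal B_2$. Define
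\[
K_i=y_i(\x_i+\mathcal S_i),\qquad K=\operatorname{conv}\bigcup_iK_i,\qquad m_i(\w)=\min_{\g\in K_i}\g^T\w .
\]
The robust margin $m_i$ is concave, positively homogeneous and $R$-Lipschitz, where $R=\max_{\g\in K}\nm{\g}$.

\subsection{Saddle-point optimization}
For a decreasing loss $\ell$, adversarial training minimizes
\[
\mathcal L(\w)=\sum_{i=1}^n\max_{\z_i\in\mathcal S_i}\ell\big(y_i(\x_i+\z_i)^T\w\big)=\sum_{i=1}^n\ell\big(m_i(\w)\big).
\]
From an arbitrary $\w_0\in\R^d$, GD with step size $\eta>0$ produces
\begin{equation}\label{eq:gd}
\w_{t+1}=\w_t-\eta\sum_{i=1}^n\ell'\big(m_i(\w_t)\big)\,\g_{i,t},\qquad \g_{i,t}\in\arg\min_{\g\in K_i}\g^T\w_t .
\end{equation}
Where the $m_i$ are differentiable, $\g_{i,t}=\nabla m_i(\w_t)$ and this is the usual gradient step. Elsewhere the worst perturbation is not unique, and our results hold however the ties are broken.

\section{Main Results}\label{sec:main}
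Section~\ref{sec:rm} describes the geometry of the RM classifier. Section~\ref{sec:conv} contains the main theorem and its converse, and Section~\ref{sec:lp} contains the refinements for $\ell_p$ balls.

\subsection{The RM Classifier and Its Support Vectors}\label{sec:rm}
Extending the definitions in~\cite{li,sh} to general sets, let
\[
\wrm=\arg\min\big\{\nm{\w}:\ m_i(\w)\ge1,\ 1\le i\le n\big\},\qquad \gamma=1/\nm{\wrm}.
\]
\begin{lem}\label{lem:rm}
The RM classifier exists if and only if $\mathbf 0\notin K$. In that case it is unique and $\gamma^2\wrm\in K$. Consequently, $\min_im_i(\w)\le\gamma^2\wrm^T\w$ for every $\w$.
\end{lem}
\begin{proof}
Let $\g_*$ be the point of $K$ of least norm. A vector $\w$ is feasible exactly when $\g^T\w\ge1$ on $K$. This forces $\g_*\neq\mathbf 0$ and $\nm\w\ge1/\nm{\g_*}$, with equality only for $\w=\g_*/\nm{\g_*}^2$. That vector is feasible, since $\g^T\g_*\ge\nm{\g_*}^2$ on $K$. Finally, $\min_im_i(\w)=\min_{\g\in K}\g^T\w\le\g_*^T\w$.
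\end{proof}

From now on we assume that $\wrm$ exists. The rest of this subsection is needed only for $\ell_p$ balls.

\begin{defn}\label{def:hier}
A finite family $B=(\bb_i)_{i\in I}$ is \emph{separable} if some $\vv$ satisfies $\bb_i^T\vv\ge1$ for all $i$. For nonempty separable $B$, let $\vv(B)$ be the shortest such vector, and call $i$ a \emph{support index} if $\bb_i^T\vv(B)=1$. A \emph{multiplier} is a vector $\bm\alpha\ge0$ that vanishes off the support indices and satisfies $\vv(B)=\sum_i\alpha_i\bb_i$. Let $I_+$ be the set of indices at which some multiplier is positive, and let $I_0$ be the set of the remaining support indices. Put $L=\operatorname{span}\{\bb_i:i\in I_+\}$, and let $P$ and $Q$ be the orthogonal projections onto $L$ and $L^\perp$. The \emph{derived family} is $B'=(Q\bb_i)_{i\in I_0}$.
\end{defn}
Multipliers exist by the KKT conditions, so $I_+\ne\emptyset$ and $\vv(B)\in L$. By averaging, some multiplier is positive on all of $I_+$.

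If $\mathcal S_i=\epsilon_i\mathcal B_p$ with $1<p<\infty$ and $\epsilon_i\ge0$, then $m_i(\w)=y_i\x_i^T\w-\epsilon_i\nm\w_q$, where $1/p+1/q=1$. In this case we associate with the dataset the family
\begin{equation}\label{eq:b}
B=(\bb_i)_{1\le i\le n},\qquad \bb_i=\nabla m_i(\wrm).
\end{equation}
It is separable, because $\bb_i^T\wrm=m_i(\wrm)\ge1$. We call the dataset \emph{degenerate} if $I_0\neq\emptyset$.

\begin{lem}\label{lem:hier}
The derived family of a separable family is separable. For the family~\eqref{eq:b} we have $\vv(B)=\wrm$. For fixed $p$, labels and radii, the degenerate datasets have Lebesgue measure zero.
\end{lem}
\begin{proof}
If $B'$ is not separable, its convex hull contains $\mathbf 0$. Then $\sum_{i\in I_0\cup I_+}\lambda_i\bb_i=\mathbf 0$ for coefficients that are nonnegative and not all zero on $I_0$. Adding a small multiple of $\bm\lambda$ to a multiplier that is positive on $I_+$ gives a multiplier that is positive somewhere on $I_0$, a contradiction.

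By Lemma~\ref{lem:rm}, $\gamma^2\wrm$ is a convex combination $\sum_i\lambda_i\g_i$ with $\g_i\in K_i$. Taking the inner product with $\wrm$ shows that $\lambda_i>0$ forces $\g_i^T\wrm=m_i(\wrm)=1$, and hence $\g_i=\bb_i$. These are the KKT conditions for $\vv(B)=\wrm$.

If $i\in I_0$, the KKT conditions of the RM problem hold without constraint $i$. So $\wrm$ is the RM classifier of the other $n-1$ points. Given those points, the equation $m_i(\wrm)=1$ confines $\x_i$ to a hyperplane, and Fubini's theorem applies.
\end{proof}

Each derivation removes at least one index, so the sequence $B,B',B'',\dots$ reaches the empty family. The vectors $\vv(B),\vv(B'),\dots$ obtained before that happens are nonzero and mutually orthogonal. We call them the \emph{hierarchy} of $B$. The hierarchy of~\eqref{eq:b} is written $\wrm,\vv_1,\dots,\vv_J$. Thus $J\le d-1$, and the dataset is degenerate exactly when $J\ge1$. When $J=0$ we set $\vv_1=\mathbf 0$.

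\subsection{Convergence of GD Iterates}\label{sec:conv}
Put $\Lambda=\sigma_{\max}(\mathbf X)+\big(\sum_i\max_{\z\in\mathcal S_i}\nm\z^2\big)^{1/2}$.

\begin{assump}\label{ass}
The loss $\ell$ is continuously differentiable with $\ell'<0$, and the following hold.
\begin{enumerate}[(a)]
\item There are $a,c,\mu>0$ such that $-\ell'(u)=ce^{-au}\big(1+O(e^{-\mu u})\big)$ as $u\to+\infty$.
\item There are $g_0,g_1>0$ and $\beta\ge0$ such that $g_0\le-\ell'(u)\le g_1+\beta|u|$ for $u\le0$, and the step size satisfies $\eta\beta\Lambda^2\le2$.
\end{enumerate}
\end{assump}
Part (a) is the tight exponential tail of~\cite{soudry,sh}. If $\ell'$ is bounded, as it is for the logistic loss, we may take $\beta=0$, and then \emph{every} step size is allowed. If $\ell$ is $\beta$-smooth, the upper bound in (b) holds with that $\beta$, so the step sizes of~\cite{sh} are included. Convexity of $\ell$ is not required.

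Decompose the iterates and define the directional error by
\begin{equation}\label{eq:dec}
a\w_t=\rho_t\wrm+\rr_t,\quad \rr_t\perp\wrm,\qquad\quad
\theta_t=\nm{\frac{\w_t}{\nm{\w_t}}-\frac{\wrm}{\nm{\wrm}}}.
\end{equation}
The next lemma determines the growth along $\wrm$. It shows in particular that $\theta_t$ is defined for all large $t$, and sums of $\theta_t$ are taken over such $t$.

\begin{lem}\label{lem:growth}
Under Assumption~\ref{ass}, $\rho_t-\log t$ has a finite limit and $\nm{\rr_t}=O(\sqrt{\log t})$. Consequently,
\begin{equation}\label{eq:theta}
\theta_t=(\gamma+o(1))\,\nm{\rr_t}/\log t .
\end{equation}
\end{lem}

\begin{theorem}\label{thm:main}
Let $\mathcal S_1,\dots,\mathcal S_n$ be nonempty compact sets and let Assumption~\ref{ass} hold. For every dataset whose RM classifier exists, and every initialization, the iterates~\eqref{eq:gd} satisfy
\[
\theta_t=o\Big(\frac1{\sqrt{\log t}}\Big)\qquad\text{and}\qquad\sum_t\frac{\theta_t^2}{t}<\infty .
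\]
\end{theorem}

The converse needs only one dataset, namely two points of $\R^3$ with
\begin{equation}\label{eq:data}
y_1\x_1=(2,0,1)^T,\qquad y_2\x_2=(2,1,1)^T .
\end{equation}

\begin{theorem}\label{thm:lower}
Let $(\delta_t)_{t\ge1}$ be positive and nonincreasing, with $\sum_t\delta_t^2/t<\infty$. There is a norm on $\R^3$ with the following property. If $\mathcal S_1=\mathcal S_2$ is its unit ball, then the dataset~\eqref{eq:data} has an RM classifier, and $\theta_t/\delta_t\to\infty$ for every initialization and every loss and step size satisfying Assumption~\ref{ass}.
\end{theorem}

\begin{cor}\label{cor}
Consider all instances covered by Theorem~\ref{thm:main}.
\begin{enumerate}[(i)]
\item Let $\delta_t$ be positive and nonincreasing. Some instance has $\theta_t\ge\delta_t$ for all large $t$ if and only if $\sum_t\delta_t^2/t<\infty$.
\item If $0<\phi_t=o(1/\sqrt{\log t})$, then some instance has $\limsup_t\theta_t/\phi_t=\infty$.
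\end{enumerate}
\end{cor}

\begin{rem}\label{rem:cyl}
For example, $(\log t)^{-1/2}(\log\log t)^{-b}$ is eventually a lower bound on some instance exactly when $b>1/2$. Slow convergence also occurs for simple sets. For the cylinder $\{\z:|z_1|\le1,\ z_2^2+z_3^2\le1\}$ and the data~\eqref{eq:data}, we show in Section~\ref{sec:pflower} that $\theta_t\ge(\log t)^{-2/3}/C$ for large $t$.
\end{rem}

\begin{rem}
The lower bound $g_0$ in Assumption~\ref{ass} is also required in~\cite{soudry}. It is not listed in~\cite{sh}, but it cannot be omitted. Take $\ell(u)=1/(1+e^u)$, no perturbation, $y_1\x_1=(1,0)^T$, $y_2\x_2=(-2,1)^T$ and $\w_0=(M,0)^T$ with $M$ large. While the second coordinate $w_2$ is at most $1$, the first coordinate $w_1$ increases, and the increments of $w_2$ are $O(e^{-w_1})$ times those of $w_1$. So $w_2=O(e^{-M})$ forever, and the second point is never classified correctly.
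\end{rem}

\begin{rem}
The exponential loss violates the upper bound in (b). Our theorems still apply to any run on which $\mathcal L(\w_t)$ stays bounded. On such a run the margins are bounded below, and $\ell$ can be made affine below that level without changing the iterates.
\end{rem}

\subsection{Refined Rates for $\ell_p$ Perturbations}\label{sec:lp}
\begin{theorem}\label{thm:lp}
In the setting of Theorem~\ref{thm:main}, let $\mathcal S_i=\epsilon_i\mathcal B_p$ with $1<p<\infty$ and $\epsilon_i\ge0$. If the dataset is not degenerate, then $\theta_t=O(1/\log t)$. If it is degenerate, then $\theta_t=\Theta(\log\log t/\log t)$.
\end{theorem}

\begin{theorem}\label{thm:l2}
In the setting of Theorem~\ref{thm:main}, let $\mathcal S_i=\epsilon_i\mathcal B_2$, with $\epsilon_i>0$ for at least one $i\in I_+$. There is a vector $\bar\w$, depending only on the data and the radii, such that
\[
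a\w_t=\log(ac\eta t)\,\wrm+\sum_{k=1}^J\Big(\log^{(k+1)}t-\log^{(k+2)}t\Big)\vv_k+\bar\w+o(1).
\]
\end{theorem}

\begin{rem}
By Lemma~\ref{lem:hier}, the first case of Theorem~\ref{thm:lp} with $p=2$ contains the almost-everywhere rate of~\cite{sh}. The second case does occur: for $y_1\x_1=(2,0)^T$, $y_2\x_2=(2,1)^T$ and $\epsilon_1=\epsilon_2=1$ we have $\wrm=(1,0)^T$ and $\vv_1=(0,1)^T$.
\end{rem}

\begin{rem}
On clean data, the expansion in~\cite{soudry} has coefficients $\log^{(k+1)}t$ and a bounded remainder, and the component of $\w_0$ orthogonal to the data is kept forever. A Euclidean adversary changes both features. It creates the terms $-\log^{(k+2)}t$, and two runs that differ only in their initialization satisfy $\w_t-\w_t'\to\mathbf 0$.
\end{rem}

\section{Proof of Lemma~\ref{lem:growth}}\label{sec:pflem}
In all the proofs we write $\w_t$ for $a\w_t$, which does not affect $\theta_t$. Put $G(u)=-a\eta\,\ell'(u/a)$ and $m_{i,t}=m_i(\w_t)=\g_{i,t}^T\w_t$. By homogeneity of $m_i$, the iteration becomes
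\[
\w_{t+1}=\w_t+\sum_iG(m_{i,t})\,\g_{i,t},\qquad \w_t=\rho_t\wrm+\rr_t,\qquad\rho_t=\gamma^2\wrm^T\w_t .
\]
By Assumption~\ref{ass} there are $c_1,C_1>0$ and $\xi\in(0,1/2]$ such that
\begin{align}
&G(u)\ge c_1e^{-u_+},\qquad \Lambda^2G(u)\le C_1+2(-u)_+&&(u\in\R),\label{eq:G1}\\
&G(u)=ac\eta\,e^{-u}\big(1+O(e^{-2\xi u})\big)&&(u\ge0).\label{eq:G2}
\end{align}
Let $h_t=\sum_iG(m_{i,t})$. Since $\g_{i,t}^T\wrm\ge1$,
\begin{equation}\label{eq:step}
\nm{\w_{t+1}-\w_t}\le Rh_t,\qquad \gamma^2h_t\le\rho_{t+1}-\rho_t\le\gamma Rh_t .
\end{equation}

\paragraph{Step 1: a first bound on $\rr_t$.}
The sequence $\rho_t$ is increasing. If it were bounded, then $\sum_th_t<\infty$ and $\w_t$ would converge. But then $h_t$ would have a positive limit, a contradiction. Hence $\rho_t\to\infty$.

Let $t$ be so large that $\rho_t\ge C_1/2$. We have $\g_{i,t}^T\rr_t\le m_{i,t}-\rho_t$. By the definition of $\Lambda$ and the Cauchy--Schwarz inequality, $\nm{\w_{t+1}-\w_t}^2\le\Lambda^2\sum_iG(m_{i,t})^2$. With~\eqref{eq:G1} this gives
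\begin{align*}
\nm{\rr_{t+1}}^2-\nm{\rr_t}^2&\le\sum_iG(m_{i,t})\big[2(m_{i,t}-\rho_t)+\Lambda^2G(m_{i,t})\big]\\
&\le\sum_iG(m_{i,t})\big[2(m_{i,t})_+-2\rho_t+C_1\big].
\end{align*}
A term of the last sum is positive only if $s:=m_{i,t}-\rho_t+C_1/2>0$. By~\eqref{eq:G2} it is then at most $Ce^{-\rho_t}se^{-s}\le Ce^{-\rho_t}$. On the other hand, $\min_im_{i,t}\le\rho_t$ by Lemma~\ref{lem:rm}, so $h_t\ge c_1e^{-\rho_t}$. Therefore $\nm{\rr_{t+1}}^2-\nm{\rr_t}^2\le Ch_t\le C(\rho_{t+1}-\rho_t)$, and
\begin{equation}\label{eq:rough}
\nm{\rr_t}=O(\sqrt{\rho_t}).
\end{equation}
It follows that $m_{i,t}\ge\rho_t-R\nm{\rr_t}\ge\rho_t/2$ for large $t$, so $h_t=O(e^{-\rho_t/2})$. By~\eqref{eq:step} and comparison with an integral, for every $b>1$,
\begin{equation}\label{eq:tail}
\sum_{t\ge k}h_t\rho_t^{-b}=O(\rho_k^{1-b}).
\end{equation}

\paragraph{Step 2: a potential for $\rr_t$.}
For $\rho\ge0$ and $\rr\perp\wrm$ define
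\[
F_\rho(\rr)=\log\sum_i\exp\big(\rho-m_i(\rho\wrm+\rr)\big),\qquad f_t=F_{\rho_t}(\rr_t),\qquad f_*=\inf_{\rho,\rr}F_\rho(\rr).
\]
The function $F_\rho$ is convex and $R$-Lipschitz, and it is nonnegative by Lemma~\ref{lem:rm}. It is nonincreasing in $\rho$, because $m_i(\w+s\wrm)\ge m_i(\w)+s$ for $s\ge0$. The weights $\pi_{i,t}=\exp(\rho_t-m_{i,t}-f_t)$ sum to one, and~\eqref{eq:G2} gives
\begin{equation}\label{eq:soft}
h_t=ac\eta\,e^{f_t-\rho_t}\big(1+O(e^{-\xi\rho_t})\big),\qquad G(m_{i,t})=h_t\pi_{i,t}\big(1+O(e^{-\xi\rho_t})\big).
\end{equation}
Since $F_\rho$ need not be smooth, $f_t$ need not decrease. The next lemma shows that it almost does.

\begin{lem}\label{lem:key}
There is $t_0$ such that the following hold.
\begin{enumerate}[(i)]
\item For $t\ge t_0$ and every $\uu\perp\wrm$ with $\nm\uu\le\rho_t$,
\begin{equation}\label{eq:key}
\nm{\rr_{t+1}-\uu}^2\le\nm{\rr_t-\uu}^2+2h_t\big(F_{\rho_t}(\uu)-f_t\big)+h_t\rho_t^{-3}.
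\end{equation}
\item For $T\ge k\ge t_0$ we have $f_T\le f_k+C/\rho_k$.
\item $f_t\to f_*$.
\end{enumerate}
\end{lem}
\begin{proof}
Take $t_0$ so large that $\nm{\rr_t}\le\rho_t$ for $t\ge t_0$.

(i) Since $\g_{i,t}\in K_i$, we have $m_i(\rho_t\wrm+\uu)\le m_{i,t}+\g_{i,t}^T(\uu-\rr_t)$. Jensen's inequality gives
\[
F_{\rho_t}(\uu)-f_t\ge\log\sum_i\pi_{i,t}e^{\g_{i,t}^T(\rr_t-\uu)}\ge\sum_i\pi_{i,t}\,\g_{i,t}^T(\rr_t-\uu).
\]
Also,
\[
\nm{\rr_{t+1}-\uu}^2\le\nm{\rr_t-\uu}^2+2\sum_iG(m_{i,t})\,\g_{i,t}^T(\rr_t-\uu)+R^2h_t^2 .
\]
By~\eqref{eq:soft}, replacing $G(m_{i,t})$ with $h_t\pi_{i,t}$ costs $O(h_t\rho_te^{-\xi\rho_t})$, uniformly in $\uu$. After enlarging $t_0$, this cost and $R^2h_t^2$ add up to at most $h_t\rho_t^{-3}$.

(ii) Let $j$ be the last index in $[k,T]$ with $f_j\le f_k$. For $j\le t<T$ we have $F_{\rho_t}(\rr_j)\le f_j\le f_t$. Summing~\eqref{eq:key} with $\uu=\rr_j$ and using~\eqref{eq:tail} gives $\nm{\rr_T-\rr_j}^2\le C\rho_k^{-2}$. Hence $f_T\le F_{\rho_T}(\rr_j)+R\nm{\rr_T-\rr_j}\le f_k+C/\rho_k$.

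(iii) By (ii), $f_t$ has a finite limit, which is at least $f_*$. Suppose that it exceeds $F_\rho(\uu)$ for some $\rho$ and $\uu$. Then $F_{\rho_t}(\uu)-f_t$ is eventually below a negative constant. Since $\sum_th_t=\infty$ by~\eqref{eq:step}, summing~\eqref{eq:key} would make $\nm{\rr_t-\uu}^2$ negative.
\end{proof}

\paragraph{Step 3: the growth of $\rho_t$.}
We have $\sum_i\pi_{i,t}m_{i,t}=\rho_t-f_t-\sum_i\pi_{i,t}\log\pi_{i,t}\le\rho_t+\log n$. Since $\rho_t\,\g_{i,t}^T\wrm=m_{i,t}-\g_{i,t}^T\rr_t$, it follows that
\[
1\le\sum_i\pi_{i,t}\,\g_{i,t}^T\wrm\le1+\frac{\log n+R\nm{\rr_t}}{\rho_t}.
\]
With~\eqref{eq:rough} and~\eqref{eq:soft} we obtain
\begin{equation}\label{eq:drho}
\rho_{t+1}-\rho_t=\gamma^2h_t\big(1+O(\rho_t^{-1/2})\big).
\end{equation}
These increments tend to zero. So~\eqref{eq:soft} and Lemma~\ref{lem:key}(iii) give $e^{\rho_{t+1}}-e^{\rho_t}\to ac\eta\gamma^2e^{f_*}$. Therefore
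\begin{equation}\label{eq:rho}
\rho_t=\log(ac\eta t)+\log\gamma^2+f_*+o(1),\qquad h_t=\frac{1+o(1)}{\gamma^2t}.
\end{equation}
Together with~\eqref{eq:rough}, this proves the first two claims of Lemma~\ref{lem:growth}. The angle between $\w_t$ and $\wrm$ has tangent $\gamma\nm{\rr_t}/\rho_t\to0$, which gives~\eqref{eq:theta}.\qed

\section{Proof of Theorem~\ref{thm:main}}
We cut time into blocks on which $\log t$ doubles, and bound the motion of $\rr_t$ in a block by the decrease of $f_t$ across it. Let $t_j=\lceil\exp(2^j)\rceil$, and consider $j\ge j_0$ with $j_0$ large. By~\eqref{eq:rho}, $\rho_{t_j}\ge2^{j-1}$ and $\sum_{t_j\le t<t_{j+1}}h_t\le C2^j$.

For $t_j\le t\le t_{j+1}$, monotonicity in $\rho$ and Lemma~\ref{lem:key}(ii) give
\[
F_{\rho_t}(\rr_{t_j})-f_t\le f_{t_j}-f_t\le e_j:=f_{t_j}-f_{t_{j+1}}+C2^{-j}.
\]
The case $t=t_j$ shows that $e_j\ge0$. Moreover $\sum_je_j<\infty$, because the differences telescope. Let $A_j=\max_{t_j\le t\le t_{j+1}}\nm{\rr_t-\rr_{t_j}}$. Summing~\eqref{eq:key} with $\uu=\rr_{t_j}$ and using~\eqref{eq:tail}, we get $A_j^2\le C2^je_j+C4^{-j}$. Thus the sequence $2^{-j/2}A_j$ is square summable.

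Now let $M_j=\max_{t_j\le t\le t_{j+1}}\nm{\rr_t}$. Then $M_j\le C+\sum_{k=j_0}^jA_k$, that is,
\[
2^{-j/2}M_j\le C2^{-j/2}+\sum_{k=j_0}^j2^{-(j-k)/2}\,\big(2^{-k/2}A_k\big).
\]
The convolution of a summable sequence with a square summable one is square summable. Hence $\sum_j2^{-j}M_j^2<\infty$. By~\eqref{eq:theta}, $\theta_t\le C2^{-j}M_j$ on the $j$-th block, so
\[
\max_{t_j\le t<t_{j+1}}\theta_t^2\log t\le C2^{-j}M_j^2,\qquad \sum_{t_j\le t<t_{j+1}}\frac{\theta_t^2}t\le C2^{-j}M_j^2 .
\]
Both claims follow.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}
We first construct a family of norms for which one coordinate of $\rr_t$ is forced to drift.

\begin{lem}\label{lem:drift}
Let $\psi:[0,\infty)\to(0,\infty)$ be convex and continuously differentiable, with $\psi(s)\to0$ as $s\to\infty$ and $\omega:=-\psi'\le1$. Then
\[
N(\w)=|w_1|+|w_3|+|w_2|\,\psi\big(|w_3|/|w_2|\big)
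\]
is a norm on $\R^3$, where the last term is zero if $w_2=0$. Let $\mathcal S_1=\mathcal S_2$ be the unit ball of the dual norm. Then the dataset~\eqref{eq:data} has $\wrm=(1,0,0)^T$. Under Assumption~\ref{ass}, the third coordinate $s_t$ of $\w_t$ tends to $+\infty$ and satisfies
\begin{equation}\label{eq:drift}
s_t\ge\tfrac12\,\omega(s_t)\log t\qquad\text{for all large }t.
\end{equation}
\end{lem}
\begin{proof}
The function $\omega$ is positive and nonincreasing. The map $(u,v)\mapsto v+u\psi(v/u)$ is continuous and positively homogeneous on $[0,\infty)^2$, and it is positive away from the origin. It is convex, because the perspective of a convex function is convex. With $s=v/u$, its partial derivatives are $\psi(s)+s\omega(s)\ge0$ and $1-\omega(s)\ge0$. So its composition with $(|w_2|,|w_3|)$ is convex, and $N$ is a norm.

The robust margins are $m_1(\w)=2w_1+w_3-N(\w)$ and $m_2(\w)=m_1(\w)+w_2$. Both equal $1$ at $(1,0,0)^T$, and $m_1(\w)\le w_1$ everywhere. Hence $\wrm=(1,0,0)^T$ and $\gamma=1$. For $\rho\ge0$ and $\rr=(0,w_2,w_3)^T$,
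\[
F_\rho(\rr)=\big(|w_3|-w_3\big)+|w_2|\,\psi\big(|w_3|/|w_2|\big)+\log\big(1+e^{-w_2}\big).
\]
Letting $w_3\to\infty$ and then $w_2\to\infty$ shows that $f_*=0$. By Lemma~\ref{lem:key}(iii), each of these three nonnegative terms tends to zero along the iterates. The third term gives $w_2\to\infty$. The second then gives $|w_3|/w_2\to\infty$, and the first gives $w_3\to+\infty$.

So from some time $k$ on, all three coordinates of $\w_t$ are at least $1$. There $m_1$ and $m_2$ are differentiable, and both have partial derivative $\omega(w_3/w_2)\ge\omega(w_3)$ with respect to $w_3$. Hence $s_{t+1}-s_t\ge h_t\omega(s_t)>0$ for $t\ge k$, and $s_T\ge\omega(s_T)\sum_{k\le t<T}h_t$. By~\eqref{eq:rho}, the last sum is $(1+o(1))\log T$.
\end{proof}

We now choose $\psi$. Let $t_j=\lceil\exp(2^j)\rceil$ for $j\ge1$. Since $\delta_t$ is nonincreasing and $\sum_{t_{j-1}\le t<t_j}1/t\sim2^{j-1}$, the hypothesis gives $\sum_j2^j\delta_{t_j}^2<\infty$. The terms of a convergent positive series can be multiplied by factors tending to infinity without losing convergence. So there are $d_j>0$ with
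\[
d_j/\delta_{t_j}\to\infty,\qquad\sum_j2^jd_j^2<\infty .
\]
By the Cauchy--Schwarz inequality $\sum_jd_j<\infty$, and after rescaling $\sum_jd_j\le1$. Put
\[
\psi(s)=\sum_j2^jd_j^2\exp\Big(-\frac s{2^jd_j}\Big),\qquad\text{so that}\qquad\omega(s)=\sum_jd_j\exp\Big(-\frac s{2^jd_j}\Big).
\]
Both series converge uniformly on $[0,\infty)$, and Lemma~\ref{lem:drift} applies.

Let $t_j\le t<t_{j+1}$ with $j$ large, so that $\log t<2^{j+1}$. If $s_t\ge2^jd_j$, then $s_t\ge\frac12d_j\log t$. Otherwise $\omega(s_t)\ge d_j/e$, and~\eqref{eq:drift} gives $s_t\ge\frac1{2e}d_j\log t$. In both cases~\eqref{eq:theta} yields $\theta_t\ge d_j/6$. Since $\delta_t\le\delta_{t_j}$, we conclude that $\theta_t/\delta_t\to\infty$.\qed

\medskip
The cylinder of Remark~\ref{rem:cyl} corresponds to $\psi(s)=\sqrt{1+s^2}-s$. Here $\omega(s)\sim1/(2s^2)$, so~\eqref{eq:drift} gives $s_t^3\ge(\log t)/C$, and the stated bound follows from~\eqref{eq:theta}.

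\begin{proof}[Proof of Corollary~\ref{cor}]
Part (i) combines Theorems~\ref{thm:main} and~\ref{thm:lower}. For (ii), choose $0=T_0<T_1<\cdots$ such that $\phi_{T_k}$ decreases and $\phi_{T_k}^2(1+\log T_k)\le2^{-k}$ for $k\ge1$. Set $\delta_t=\phi_{T_k}$ for $T_{k-1}<t\le T_k$. Then $\sum_t\delta_t^2/t\le1$, and Theorem~\ref{thm:lower} gives an instance with $\theta_{T_k}/\phi_{T_k}\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lp}}\label{sec:pflp}
We use Definition~\ref{def:hier} for the family~\eqref{eq:b}. Let $\bm\nu$ be the gradient of $\nm\cdot_q$ at $\wrm$, and put
\[
D(\w)=\nm\w_q-\bm\nu^T\w,\qquad \delta=\tfrac12\big(\min(q,2)-1\big)\in(0,\tfrac12].
\]
The function $D$ is nonnegative, convex and positively homogeneous, and $D(\wrm)=0$. Since $m_i(\w)=\bb_i^T\w-\epsilon_iD(\w)$,
\begin{equation}\label{eq:Flp}
e^{F_\rho(\rr)}=\sum_i\exp\Big(-\rho\big(\bb_i^T\wrm-1\big)-\bb_i^T\rr+\epsilon_iD(\rho\wrm+\rr)\Big).
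\end{equation}
If $\nm\rr=o(\rho)$, the terms with $i\notin I_+\cup I_0$ are exponentially small in $\rho$.

\begin{lem}\label{lem:D}
For $\rho>0$ and $\uu,\uu'\in\R^d$ the following hold.
\begin{enumerate}[(i)]
\item $D(\rho\wrm+\uu)\le C\nm\uu^{1+2\delta}\rho^{-2\delta}$.
\item On $[\rho/2,\infty)$, the map $s\mapsto D(s\wrm+\uu)$ is Lipschitz with constant $C(\nm\uu/\rho)^{1+2\delta}$.
\item If $\bm\nu^T\uu=\bm\nu^T\uu'=0$ and each $u'_j$ lies between $0$ and $u_j$, then $D(\rho\wrm+\uu')\le D(\rho\wrm+\uu)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) By homogeneity we may take $\rho=1$. The gradient of $D$ vanishes at $\wrm$ and is H\"older continuous of order $2\delta$ nearby, which covers small $\uu$. For the other $\uu$, use $D(\wrm+\uu)\le C\nm\uu$.

(ii) The map is convex and nonnegative, and it is nonincreasing because $D$ is subadditive. So its slopes on $[\rho/2,\infty)$ are at most $D(\frac\rho4\wrm+\uu)/\frac\rho4$ in absolute value. Now apply (i).

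(iii) Write $\w=\rho\wrm$ and $\varphi_j(s)=|w_j+s|^q-q\operatorname{sign}(w_j)|w_j|^{q-1}s$. This function is convex with its minimum at $0$, so $\varphi_j(u_j')\le\varphi_j(u_j)$. The vector with entries $\operatorname{sign}(w_j)|w_j|^{q-1}$ is a multiple of $\bm\nu$. Summing over $j$ therefore gives $\nm{\w+\uu'}_q^q\le\nm{\w+\uu}_q^q$, and the linear parts of $D$ agree.
\end{proof}

\paragraph{Step 1: the component in $L$.}
Let $V=L\cap\wrm^\perp$ and $\Psi(\rr)=\sum_{i\in I_+}e^{-\bb_i^T\rr}$. For $\rr\perp\wrm$ we have $P\rr\in V$ and $\Psi(\rr)=\Psi(P\rr)$. Let $\rr\in V$ be nonzero. The numbers $\bb_i^T\rr$, $i\in I_+$, are not all zero, and $\sum_i\alpha_i\bb_i^T\rr=0$ for a multiplier that is positive on $I_+$. So one of them is negative. Thus $\Psi$ is coercive on $V$ and has a positive definite Hessian there. Let $\bar\rr$ be its minimizer on $V$. By~\eqref{eq:Flp},
\begin{equation}\label{eq:Flow}
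e^{F_\rho(\rr)}\ge\Psi(P\rr)+\sum_{i\in I_0}e^{-\bb_i^T\rr}.
\end{equation}
For a matching upper bound, let $\uu_\rho=\bar\rr+2(\log\rho)\vv_1$. Recall that $\vv_1\perp L$ and that $\bb_i^T\vv_1\ge1$ on $I_0$. By~\eqref{eq:Flp} and Lemma~\ref{lem:D}(i), for large $\rho$,
\begin{equation}\label{eq:Fup}
F_{\rho/2}(\uu_\rho)\le\log\Psi(\bar\rr)+C\rho^{-\delta}.
\end{equation}
Hence $f_*=\log\Psi(\bar\rr)$. Lemma~\ref{lem:key}(iii) and~\eqref{eq:Flow} now give $P\rr_t\to\bar\rr$.

\paragraph{Step 2: a short vector that is almost as good as $\rr_t$.}
Let $\lambda(\rho)=\log\rho$ if the dataset is degenerate, and $\lambda(\rho)=1$ otherwise. Fix a large $t$ and abbreviate $\rho=\rho_t$, $\rr=\rr_t$ and $\lambda=\lambda(\rho_t)$. We claim that there is $\rr'\perp\wrm$ with
\begin{equation}\label{eq:short}
\nm{\rr'}\le C_2\lambda,\qquad F_\rho(\rr')\le f_t+CE,\qquad\text{where } E=(1+\nm\rr)\lambda^3\rho^{-1-2\delta}
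\end{equation}
and $C_2$ does not depend on $t$.

Put $\chi(\uu)=\bm\nu^T\uu/\bm\nu^T\wrm$ and $\Pi\uu=\uu-\chi(\uu)\wrm$, so that $\bm\nu^T\Pi\uu=0$. Consider the following linear system in $\rr'$:
\begin{gather*}
\wrm^T\rr'=0,\qquad \bb_i^T\rr'\ge\min(\bb_i^T\rr,\,2\log\rho)\quad(i\in I_+\cup I_0),\\
\min\big(0,(\Pi\rr)_j\big)\le(\Pi\rr')_j\le\max\big(0,(\Pi\rr)_j\big)\quad(1\le j\le d).
\end{gather*}
Its matrix does not depend on $t$, and $\rr$ is a solution. The origin violates each constraint by at most $C\lambda$. In the nondegenerate case this uses that $\bb_i^T\rr_t$ is bounded for $i\in I_+$, by Step 1. Hoffman's bound gives a solution with $\nm{\rr'}\le C_2\lambda$.

Both $\rho+\chi(\rr)$ and $\rho+\chi(\rr')$ exceed $\rho/2$, and they differ by at most $C(\nm\rr+\lambda)$. By Lemma~\ref{lem:D}(ii) and then (iii),
\begin{align*}
D(\rho\wrm+\rr')&=D\big((\rho+\chi(\rr'))\wrm+\Pi\rr'\big)\\
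&\le D\big((\rho+\chi(\rr))\wrm+\Pi\rr'\big)+CE\ \le\ D(\rho\wrm+\rr)+CE .
\end{align*}
Now compare~\eqref{eq:Flp} at $\rr'$ and at $\rr$. For a support index with $\bb_i^T\rr\le2\log\rho$, the term at $\rr'$ is at most $e^{CE}$ times the term at $\rr$. Every other term at $\rr'$ is $O(\rho^{-2})$, since $D(\rho\wrm+\rr')=o(1)$ by Lemma~\ref{lem:D}(i). As $f_t\ge0$ and $\rho^{-2}\le E$, this proves~\eqref{eq:short}.

\paragraph{Step 3: the upper bound.}
Let $\uu(\rho)$ be the least-norm minimizer of $F_\rho$ over $\{\rr\perp\wrm:\nm\rr\le C_2\lambda(\rho)\}$. This function is definable, so each of its coordinates is eventually monotone. Since $\rho_t$ increases, for a large fixed $k$ and all $T>k$ we get
\begin{equation}\label{eq:length}
\sum_{k\le t<T}\nm{\uu(\rho_{t+1})-\uu(\rho_t)}\le\nm{\uu(\rho_T)-\uu(\rho_k)}_1\le C\lambda(\rho_T).
\end{equation}
Let $Y_t=\big(1+\nm{\rr_t-\uu(\rho_t)}^2\big)^{1/2}$. Then $1+\nm{\rr_t}\le C\lambda(\rho_t)Y_t$. So~\eqref{eq:short} gives $F_{\rho_t}(\uu(\rho_t))-f_t\le Y_t\rho_t^{-1-\delta}$ for large $t$. By~\eqref{eq:key},
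\[
1+\nm{\rr_{t+1}-\uu(\rho_t)}^2\le Y_t^2+3h_tY_t\rho_t^{-1-\delta}\le\big(Y_t+2h_t\rho_t^{-1-\delta}\big)^2 .
\]
Hence $Y_{t+1}\le Y_t+2h_t\rho_t^{-1-\delta}+\nm{\uu(\rho_{t+1})-\uu(\rho_t)}$. Summing, and using~\eqref{eq:tail} and~\eqref{eq:length}, we obtain
\begin{equation}\label{eq:rlp}
\nm{\rr_t}=O\big(\lambda(\rho_t)\big).
\end{equation}
With~\eqref{eq:theta}, this proves the upper bounds in both cases.

\paragraph{Step 4: the lower bound.}
Let $T$ be large and let $k$ be the first index with $\rho_k\ge\rho_T/2$. The increments of $\rho_t$ tend to zero, so~\eqref{eq:step} gives $\sum_{k\le t<T}h_t\ge\rho_T/C$. For $k\le t<T$, inequality~\eqref{eq:Fup} and Lemma~\ref{lem:key}(ii) give
\[
f_t-F_{\rho_t}(\uu_{\rho_T})\ge f_T-f_*-C\rho_T^{-\delta}.
\]
Summing~\eqref{eq:key} over these $t$ with $\uu=\uu_{\rho_T}$, and using~\eqref{eq:rlp}, we find
\[
2\big(f_T-f_*-C\rho_T^{-\delta}\big)\sum_{k\le t<T}h_t\le\nm{\rr_k-\uu_{\rho_T}}^2+C\le C\log^2\rho_T .
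\]
So $f_T-f_*=O(\rho_T^{-\delta})$. By~\eqref{eq:Flow} and the positive definiteness of the Hessian of $\Psi$ on $V$, every dataset satisfies
\begin{equation}\label{eq:poly}
(f_t-f_*)+\nm{P\rr_t-\bar\rr}^2+\sum_{i\in I_0}e^{-\bb_i^T\rr_t}=O(\rho_t^{-\delta}).
\end{equation}
If there is an index $i\in I_0$, then $\bb_i^T\rr_t\ge\delta\log\rho_t-C$. Hence $\nm{\rr_t}\ge(\log\log t)/C$ for large $t$, and~\eqref{eq:theta} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:l2}}\label{sec:pfl2}
By~\eqref{eq:rho} and~\eqref{eq:poly}, it remains to expand $\s_t:=Q\w_t=Q\rr_t$. We show that the adversary acts on $\s_t$ as a weight decay, so that $\s_t$ follows a regularization path. The following lemma expands such paths. Let $W$ be the Lambert function, defined by $W(\lambda)e^{W(\lambda)}=\lambda$ for $\lambda>0$, and let $W_k$ be its $k$-fold iterate.

\begin{lem}\label{lem:path}
Let $(\bb_i)_{i\in I}$ be any separable family, possibly empty, with hierarchy $\uu_1,\dots,\uu_M$. Suppose that, as $\lambda\to\infty$, we have $c_i(\lambda)\to c_i>0$ and
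\[
\z(\lambda)=\lambda\sum_{i\in I}c_i(\lambda)e^{-\bb_i^T\z(\lambda)}\bb_i+o(1).
\]
Then $\z(\lambda)-\sum_{k=1}^MW_k(\lambda)\uu_k$ converges to a vector that depends only on the $\bb_i$ and the $c_i$.
\end{lem}
\begin{proof}
We use induction on $|I|$, the empty case being trivial. In this proof $I_+,I_0,L,P,Q$ refer to the given family, and $\bm\alpha$ is a multiplier that is positive on $I_+$. Put $\lambda'=W(\lambda)$ and $\z=\lambda'\uu_1+\z'$. Dividing the equation by $\lambda'$ gives
\begin{equation}\label{eq:static}
\frac{\z'+o(1)}{\lambda'}+\sum_{i\in I}(\alpha_i-\tau_i)\bb_i=\mathbf 0,\qquad \tau_i=c_i(\lambda)\,e^{-\lambda'(\bb_i^T\uu_1-1)}e^{-\bb_i^T\z'} .
\end{equation}
Take the inner product with $\z'$. Each term $(\alpha_i-\tau_i)\bb_i^T\z'$ is bounded below, uniformly for large $\lambda$. For $i\in I_+$ it also tends to $+\infty$ as $|\bb_i^T\z'|\to\infty$, again uniformly. Hence $\nm{\z'}=O(\sqrt{\lambda'})$ and $P\z'$ is bounded.

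It follows that $\tau_i$ is exponentially small in $\lambda'$ for $i\notin I_+\cup I_0$, and that $\sum_i\tau_i\bb_i\to\uu_1$. If $I_0\ne\emptyset$, taking the inner product of this limit with $\uu_2$ shows that $\tau_i\to0$ on $I_0$. So every limit point $\bar\z\in L$ of $P\z'$ solves $\sum_{i\in I_+}c_ie^{-\bb_i^T\bar\z}\bb_i=\uu_1$. This is the stationarity condition of a strictly convex function on $L$, so it has only one solution, and $P\z'\to\bar\z$.

Finally, applying $\lambda'Q$ to~\eqref{eq:static} gives
\[
Q\z'=\lambda'\sum_{i\in I_0}\Big(c_i(\lambda)e^{-\bb_i^TP\z'}\Big)e^{-(Q\bb_i)^TQ\z'}\,Q\bb_i+o(1).
\]
This is the hypothesis of the lemma for the derived family, with parameter $\lambda'$ and limiting coefficients $c_ie^{-\bb_i^T\bar\z}$. The induction hypothesis completes the proof.
\end{proof}

\paragraph{Step 1: the recursion for $\s_t$.}
We return to the family~\eqref{eq:b} and the notation of Section~\ref{sec:pflp}. For large $t$ we have $\g_{i,t}=y_i\x_i-\epsilon_i\w_t/\nm{\w_t}$, while $\bb_i=y_i\x_i-\epsilon_i\gamma\wrm$. Since $Q\wrm=\mathbf 0$,
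\begin{equation}\label{eq:s0}
\s_{t+1}-\s_t=\sum_iG(m_{i,t})\,Q\bb_i-\frac{\sum_i\epsilon_iG(m_{i,t})}{\nm{\w_t}}\,\s_t .
\end{equation}
Let $\sigma_t=\log\rho_t$ and $\Delta_t=\sigma_{t+1}-\sigma_t$. Write $x_t\simeq x$ if $x_t-x=O(\rho_t^{-b})$ for some $b>0$. By~\eqref{eq:drho} and~\eqref{eq:rough}, $h_t/(\rho_t\Delta_t)\simeq\gamma^{-2}$ and $\rho_t/\nm{\w_t}\simeq\gamma$. For a support index $i$,
\[
\pi_{i,t}=\exp\big(-f_t-\bb_i^TP\rr_t+\epsilon_iD(\w_t)\big)\,e^{-\bb_i^T\s_t}.
\]
By~\eqref{eq:poly}, \eqref{eq:rlp} and Lemma~\ref{lem:D}(i), the first factor is $\simeq\bar\pi_i:=e^{-\bb_i^T\bar\rr}/\Psi(\bar\rr)$. For $i\in I_+$ we have $Q\bb_i=\mathbf 0$, so $\pi_{i,t}\simeq\bar\pi_i$. For $i\in I_0$ we have $\pi_{i,t}\simeq0$ by~\eqref{eq:poly}. The remaining weights are exponentially small in $\rho_t$. Using~\eqref{eq:soft}, we can therefore write~\eqref{eq:s0} as
\begin{equation}\label{eq:s}
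\s_{t+1}-\s_t=\Delta_t\Big[\sum_{i\in I_0}c_{i,t}\,e^{\sigma_t-\bb_i^T\s_t}Q\bb_i-\kappa_t\s_t+o(1)\Big],
\end{equation}
where
\[
c_{i,t}\simeq\bar c_i:=\bar\pi_i/\gamma^2>0,\qquad \kappa_t\simeq\kappa:=\gamma^{-1}\sum_{i\in I_+}\epsilon_i\bar\pi_i .
\]
The numbers $\bar c_i$ and $\kappa$ depend only on the data and the radii, and $\kappa>0$ by hypothesis.

\paragraph{Step 2: the reference path.}
Let $\bm\phi(\sigma)$ be the minimizer over $\s\in L^\perp$ of the strongly convex function
\[
\sum_{i\in I_0}\bar c_ie^{\sigma-\bb_i^T\s}+\frac\kappa2\nm\s^2+\vv_1^T\s .
\]
It is definable, it is smooth by the implicit function theorem, and it satisfies
\begin{equation}\label{eq:phi}
\sum_{i\in I_0}\bar c_i\,e^{\sigma-\bb_i^T\bm\phi(\sigma)}Q\bb_i-\kappa\bm\phi(\sigma)=\vv_1 .
\end{equation}
Apply Lemma~\ref{lem:path} to the family $B'$, with $\lambda=e^\sigma$, $\z=\bm\phi+\vv_1/\kappa$ and coefficients $\kappa^{-1}\bar c_ie^{\bb_i^T\vv_1/\kappa}$. This gives
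\begin{equation}\label{eq:phiexp}
\bm\phi(\sigma)=\sum_{k=1}^JW_k(e^\sigma)\vv_k+\bm\phi_\infty+o(1),
\end{equation}
where $\bm\phi_\infty$ depends only on the data and the radii. In particular $\bm\phi(\sigma)/\sigma\to\vv_1$. The coordinates of $\bm\phi'$ are definable, hence eventually monotone, so $\bm\phi'(\sigma)\to\vv_1$ as well. Taking the inner product of~\eqref{eq:phi} with $\vv_1$ shows that $e^{\sigma-\bb_i^T\bm\phi(\sigma)}=O(\sigma)$ for $i\in I_0$.

\paragraph{Step 3: tracking.}
Let $\bm\phi_t=\bm\phi(\sigma_t)$ and $\bm\zeta_t=\s_t-\bm\phi_t$. By Step 2, $\bm\phi_{t+1}-\bm\phi_t=\Delta_t(\vv_1+o(1))$. At $\sigma=\sigma_t$, every term of~\eqref{eq:phi} is $O(\log\rho_t)$. So replacing $\bar c_i$ and $\kappa$ there with $c_{i,t}$ and $\kappa_t$ changes the left side by $o(1)$. Subtracting from~\eqref{eq:s}, we get
\[
\bm\zeta_{t+1}-\bm\zeta_t=\Delta_t\Big[\sum_{i\in I_0}c_{i,t}e^{\sigma_t}\big(e^{-\bb_i^T\s_t}-e^{-\bb_i^T\bm\phi_t}\big)Q\bb_i-\kappa_t\bm\zeta_t+o(1)\Big].
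\]
Each summand has a nonpositive inner product with $\bm\zeta_t$, because $e^{-u}$ is decreasing. Moreover $\nm{\bm\zeta_{t+1}-\bm\zeta_t}^2=O(h_t^2)=o(\Delta_t)$, by~\eqref{eq:step} and $h_t\rho_t\to0$. Hence, for large $t$,
\[
\nm{\bm\zeta_{t+1}}^2\le(1-2\kappa_t\Delta_t)\nm{\bm\zeta_t}^2+o(\Delta_t)\big(1+\nm{\bm\zeta_t}\big)\le(1-\kappa\Delta_t)\nm{\bm\zeta_t}^2+o(\Delta_t).
\]
Since $\Delta_t\to0$ and $\sum_t\Delta_t=\infty$, it follows that $\bm\zeta_t\to\mathbf 0$.

We have $e^{\sigma_t}=\rho_t\sim\log t$ and $W(\lambda)=\log\lambda-\log\log\lambda+o(1)$. By induction on $k$, this gives $W_k(\rho_t)=\log^{(k+1)}t-\log^{(k+2)}t+o(1)$. Substituting~\eqref{eq:rho}, \eqref{eq:poly} and~\eqref{eq:phiexp} into $\w_t=\rho_t\wrm+P\rr_t+\s_t$ proves the theorem, with
\[
\bar\w=\log\big(\gamma^2\Psi(\bar\rr)\big)\,\wrm+\bar\rr+\bm\phi_\infty .
\]
\qed

\end{document}
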